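\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{\LARGE\bf Fixed-Amplitude Extremum Seeking Control:\\ The Dither Signals That Stabilize Every Strictly Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability results for multivariable Extremum Seeking Control (ESC) usually need the dither amplitude to be below a threshold set by the unknown cost. For scalar strictly convex costs there is no such threshold. We determine, in every dimension, all pairs of dither and demodulation signals that share this property. For both gradient and RMSprop ESC, they are exactly the pairs whose average estimate is the gradient of the cost smoothed by a probability density. The classical sinusoids fail in dimension $n\geq2$ for every choice of frequencies, and every periodic Lipschitz dither fails for $n\geq3$ with every demodulator. In both cases the average system can leave the minimizer of a smooth convex cost and climb forever. A Lipschitz quasiperiodic dither needs $n-1$ independent frequencies, and this number suffices. We also quantify the obstruction. With bounded demodulation gain, the shortest periodic dither that stabilizes all costs of condition number $\kappa$ has length of order $\kappa^{(n-2)/2}$. For every fixed $\kappa>1$, the product of length and gain must grow exponentially with $n$.
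\end{abstract}

\section{Introduction}

Extremum Seeking Control (ESC) minimizes an unknown cost by adding a dither signal to the parameters and correlating the measured cost with a demodulation signal. Its stability is usually proved with respect to two small parameters, the dither amplitude $a$ and the inverse dither rate $\omega^{-1}$ \cite{tan,mnk}. The first is costly in practice, since a small amplitude amplifies measurement noise and the required smallness depends on the unknown cost.

McNamee and Nili Ahmadabadi \cite{source} introduced the RMSprop ESC (RMSpESC) and studied how few small parameters it needs. They proved that $(a,\omega^{-1})$ suffice for a broad family of almost periodic signal pairs, taken from \cite{servos}. They also proved that $\omega^{-1}$ alone suffices for scalar strictly convex costs with a sinusoidal dither, building on \cite{convex}. A planar quartic cost with resonant dither rates $(1,3)$ shows that the scalar result does not carry over unchanged \cite{convex,source}. The simulations in \cite{source} show that admissible pairs behave quite differently at a fixed amplitude, and that paper leaves open how to choose among them.

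Some good pairs are known. Sampling on a sphere gives the gradient of the cost averaged over a ball, a standard fact in derivative-free optimization \cite{flaxman}. It has been used in ESC with a circular motion in the plane \cite{suttner1}, and with periodic dithers that approximately fill a sphere \cite{suttner2}. The closest work is by Williams \cite{williams}. He obtains the exact gradient of a smoothed cost from $n$ rationally independent frequencies and a matched demodulator, and he deduces practical stability at fixed amplitude. He also observes that periodic dithers and the classical demodulator do not generally produce such a gradient. These results give sufficient conditions. They do not decide whether other pairs are stable, because a vector field need not be a gradient to be globally stable.

\textit{Main Contribution}:
We prove that smoothing by a probability density is necessary as well as sufficient for stability on all strictly convex costs (Theorem~\ref{thm:char}). We show that pairs which do not produce gradients can drive the average system to infinity (Theorem~\ref{thm:fail}). We give a range of condition numbers on which any given pair is safe (Theorem~\ref{thm:index}). Its proof uses a Lyapunov function for RMSprop which, unlike those in \cite{source,wang,dimitrieski}, does not need the driving field to be a gradient. Finally, we find the sharp order in the condition number of the length of a stabilizing periodic dither, and an exponential lower bound in the dimension (Theorem~\ref{thm:size}).

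\textit{Notation}:
The norm $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, and $DG$ is the Jacobian of $G$. The time average of an almost periodic function $f$ is $\mean{f}$. The uniform probability measure on the unit sphere is $\sigma$. Once a unit vector $e$ is chosen, we put $P=I-ee^\top$ and write a point as $se+w$, or $(s,w)$, with $s\in\R$ and $w\in e^\perp$.

\section{Problem Statement}

The sensor output is $J(\hat\theta+ap(\omega t))$, where $J:\R^n\to\R$ is the cost, $\hat\theta$ is the parameter estimate, and $p$ is the dither. The gradient estimate is
\begin{equation}
\hat g=a^{-1}m(\omega t)\,J\big(\hat\theta+ap(\omega t)\big).
\end{equation}
We consider the signal pairs of \cite{source}, with the factor $a^{-1}$ taken out of the demodulator $m$.

\begin{asmp}\label{as:pair}
The signals $p,m:\R\to\R^n$ are continuous and almost periodic, and
\begin{equation}
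\sup_\tau\norm{p(\tau)}=1,\qquad \mean{m}=0,\qquad \mean{mp^\top}=I .
\end{equation}
\end{asmp}

This assumption is in force throughout. The \emph{classical pair} is
\begin{equation}\label{eq:classical}
p_i(\tau)=r_i\sin(\omega_i'\tau),\qquad m_i(\tau)=\frac{2}{r_i}\sin(\omega_i'\tau),
\end{equation}
with $r_i>0$ and distinct rates $\omega_i'>0$.

\begin{asmp}\label{as:cost}
The cost $J$ is strictly convex and has a minimizer $\theta^*$.
\end{asmp}

Such a cost is locally Lipschitz and radially unbounded. For $\kappa\geq1$, let $\F_\kappa$ be the class of $C^\infty$ costs with $\alpha I\preceq\nabla^2J\preceq\kappa\alpha I$ on $\R^n$ for some $\alpha>0$.

The gradient ESC (GESC) is $\dot{\hat\theta}=-k\hat g$. The RMSpESC of \cite{source} is
\begin{subequations}\label{eq:rms}
\begin{align}
\dot{\hat\theta}_i&=-k\,\hat g_i/\sqrt{v_i+\varepsilon},\\
\dot v_i&=\omega_v(\gf_i^2-v_i),\\
\dot\gf_i&=\omega_g(\hat g_i-\gf_i),
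\end{align}
\end{subequations}
for $i=1,\dots,n$. The gains $k,\varepsilon,\omega_v,\omega_g$ are positive, and the state space is the forward invariant set where all $v_i\geq0$.

We call an ESC \emph{$\omega$-stable on $J$} if, with $a$ and the gains fixed, it is semiglobally practically uniformly asymptotically stable (sGPUAS) to some point with respect to $\omega^{-1}$ alone. The definition is recalled in the Appendix. This is the property proved for scalar costs in \cite[Th.~2]{source}. The problem is to find the pairs $(p,m)$ that give $\omega$-stability on all strictly convex costs, or on all of $\F_\kappa$.

\section{Fixed-Amplitude Extremum Seeking Control}

Let $\Sp$ be the closure of $p(\R)$, and let $B=\mean{\norm{m}}$ be the \emph{demodulation gain}. By the Riesz representation theorem, there is an $\R^n$-valued measure $\mu$ on $\Sp$ with
\begin{equation}
\int f\,d\mu=\mean{m\,f(p)}
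\end{equation}
for every continuous scalar function $f$. Its variation $|\mu|$ has total mass at most $B$. Assumption~\ref{as:pair} gives
\begin{equation}\label{eq:moments}
\int d\mu=0,\qquad \int d\mu(u)\,u^\top=I .
\end{equation}
Taking the trace shows that $B\geq n$. The time average of $\hat g$ at $\hat\theta=\theta$ is
\begin{equation}
G_J(\theta)=\frac1a\int J(\theta+au)\,d\mu(u).
\end{equation}

\begin{defn}
A pair is \emph{conservative} if $DG_J$ is symmetric for every smooth $J$, that is, if $\partial_j\mu_i=\partial_i\mu_j$ as distributions. It is \emph{smoothing} if there is a probability density $\rho$ on the unit ball with
\begin{equation}\label{eq:smoothing}
\int f\,d\mu=\int\nabla f(u)\,\rho(u)\,du\qquad\forall f\in C^1 .
\end{equation}
Its \emph{slope index} is
\begin{equation}
\Lambda=\sup\Big\{\Big\Vert\int f\,d\mu\Big\Vert:\ f\in C^1,\ \sup\norm{\nabla f}\leq1\Big\}.
\end{equation}
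\end{defn}

Every smoothing pair is conservative. The index satisfies $1\leq\Lambda\leq B$. It is the largest factor by which the average estimate can exceed the greatest slope of the cost.

\begin{thm}\label{thm:char}
Fix $n\geq1$, an amplitude $a>0$, and any gains. The following are equivalent.
\begin{itemize}
\item[(i)] The RMSpESC is $\omega$-stable on every $J$ satisfying Assumption~\ref{as:cost}.
\item[(ii)] The GESC is $\omega$-stable on every such $J$.
\item[(iii)] $G_J$ has at most one zero for every $J\in\bigcup_\kappa\F_\kappa$.
\item[(iv)] $\Lambda=1$.
\item[(v)] The pair is smoothing.
\end{itemize}
In that case the stable point is $\theta_a$ for the GESC and $(\theta_a,0,0)$ for the RMSpESC, where $\theta_a$ minimizes $J_a(\theta)=\int J(\theta+au)\rho(u)\,du$. With $\bar u=\int u\rho(u)\,du$,
\begin{equation}\label{eq:bias}
J(\theta_a+a\bar u)\leq\max_{\norm{u}\leq a}J(\theta^*+u).
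\end{equation}
\end{thm}

The obstruction in (iii) is not specific to these two optimizers. Any average parameter law $\dot\theta=-KG_J(\theta)$ is at rest at every zero of $G_J$, however the matrix $K$ is adapted.

\begin{cor}\label{cor:designs}
\begin{itemize}
\item[(a)] For $n\geq2$, the classical pair \eqref{eq:classical} is not conservative for any choice of $r_i$ and $\omega_i'$.
\item[(b)] Let $p(\tau)=X(\omega_1'\tau,\dots,\omega_d'\tau)$, with $X$ Lipschitz and $2\pi$-periodic in each argument. If $d<n-1$, no demodulator makes the pair conservative. This covers all periodic Lipschitz dithers when $n\geq3$.
\item[(c)] For $n\geq2$, there is a smoothing pair of this form with $d=n-1$ and the least possible gain $B=n$.
\item[(d)] If $G_J=\nabla J$ for all cubic polynomials $J$, then the pair is not smoothing, even for $n=1$.
\end{itemize}
\end{cor}

By (d), cancelling the third-order bias, which is one purpose of the demodulator $m_2$ in \cite{source}, always costs $\omega$-stability on some strongly convex cost. For the pairs in (a) and (b), more can go wrong.

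\begin{thm}\label{thm:fail}
Suppose that the pair is not conservative.
\begin{itemize}
\item[(a)] For every $a>0$ and all gains, there is a $C^\infty$ cost with bounded Hessian that satisfies Assumption~\ref{as:cost} and has the following property. The average GESC and the average RMSpESC, started at $\theta^*$ with zero filter states, satisfy $J(\theta(t))\to\infty$. Neither ESC is practically bounded with respect to $\omega^{-1}$.
\item[(b)] Suppose also that $\mean{m\,p_ip_j}=0$ for all $i,j$. Then there is a single $C^3$ cost satisfying Assumption~\ref{as:cost} on which neither ESC is $\omega$-stable for any $a>0$ and any gains.
\end{itemize}
\end{thm}

The extra condition in (b) says that the estimate is exact on quadratics. It holds for \eqref{eq:classical} because $m\,p_ip_j$ is odd in $\tau$.

A pair that is not smoothing still works on sufficiently well-conditioned costs.

\begin{thm}\label{thm:index}
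Let $J\in C^2$ satisfy $\alpha I\preceq\nabla^2J\preceq\beta I$, and suppose that
\begin{equation}\label{eq:lambda}
\lambda:=\tfrac12(\beta+\alpha)-\tfrac12\Lambda(\beta-\alpha)>0 .
\end{equation}
Then, for every $a>0$, $G_J$ has exactly one zero and the GESC is $\omega$-stable on $J$. The RMSpESC is also $\omega$-stable on $J$ provided that
\begin{equation}\label{eq:gain}
k\,\omega_v\Lambda^2\beta^2<8\lambda\,\omega_g^2\sqrt\varepsilon .
\end{equation}
\end{thm}

For $\Lambda>1$, condition \eqref{eq:lambda} allows all condition numbers below $(\Lambda+1)/(\Lambda-1)$. The last theorem shows how much of the parameter space a dither must visit to handle a given condition number. Let $N(h)$ be the least number of closed balls of radius $h$ that cover $\Sp$.

\begin{thm}\label{thm:size}
Let $n\geq2$ and $\kappa>1$. Suppose that $G_J$ has at most one zero for each $J\in\F_\kappa$, as is necessary for $\omega$-stability of either ESC with any gains. Then
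\begin{equation}\label{eq:lower1}
N(h)>\frac{(48Bh)^{1-n}}{16B}\qquad\text{for }h=\frac{C_n}{\sqrt\kappa},
\end{equation}
where $C_n$ depends only on $n$, and
\begin{equation}\label{eq:lower2}
N\Big(\frac1{4B}\Big)>\exp\bigg[\frac n{16}\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\bigg].
\end{equation}
Conversely, for every $\kappa\geq4$ there is a periodic Lipschitz pair with $B\leq2n$ and $\Lambda\leq1+1/\kappa$ whose dither has length
\begin{equation}\label{eq:upper}
\ell\leq24n\,(9n\kappa)^{(n-2)/2}
\end{equation}
per period. For this pair, Theorem~\ref{thm:index} applies to all of $\F_\kappa$ with $\lambda\geq\alpha/2$.
\end{thm}

A periodic dither of length $\ell$ has $N(h)\leq1+\ell/h$. Fix $n\geq3$ and an upper limit on $B$ that is at least $2n$. By \eqref{eq:lower1} and \eqref{eq:upper}, the shortest periodic dither that makes the GESC $\omega$-stable on $\F_\kappa$ has length
\begin{equation}
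\Theta\big(\kappa^{(n-2)/2}\big)\qquad\text{as }\kappa\to\infty .
\end{equation}
The same holds for the RMSpESC with gains satisfying \eqref{eq:gain}. By \eqref{eq:lower2}, $B\ell$ must grow exponentially with $n$ for every fixed $\kappa>1$. These are limits on hardware, since an actuator needs at least $a\ell$ divided by its slew rate to complete one period.

\section{Stability and Instability Proofs}

The substitution $\theta=a\tilde\theta$, $J(\theta)=a^2\tilde J(\tilde\theta)$, $\gf=a\tilde\gf$, $v=a^2\tilde v$ changes the amplitude to $1$. In \eqref{eq:rms} it replaces $(k,\varepsilon)$ by $(k/a,\varepsilon/a^2)$. It preserves the Hessian bounds and condition \eqref{eq:gain}. We therefore take $a=1$ unless stated otherwise. For $J\in C^1$,
\begin{equation}\label{eq:jac}
DG_J(\theta)=\int d\mu(u)\,\nabla J(\theta+u)^\top .
\end{equation}

The \emph{average system} of either ESC is obtained by replacing $\hat g$ with $G_J(\theta)$. Its equilibria are the zeros of $G_J$, together with $v=\gf=0$ for the RMSpESC. We begin with three lemmas. The first is standard, cf.~\cite{moreau}.

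\begin{lem}\label{lem:avg}
An ESC is $\omega$-stable on $J$ if and only if its average system has a globally asymptotically stable (GAS) equilibrium. If the ESC is practically bounded, then all average solutions are bounded.
\end{lem}

\begin{proof}
The vector fields are almost periodic in $\omega t$ and locally Lipschitz in the state $x$, uniformly in time. The general averaging theorem \cite[Th.~4.3.6]{sanders} therefore applies. As $\omega\to\infty$, solutions converge to average solutions on every interval $[t_0,t_0+T]$ on which the latter exist. The convergence is uniform in $t_0$ and over compact sets of initial states.

Letting $\omega\to\infty$ in the three properties of the Appendix gives stability, boundedness and global attractivity of the average system.

Conversely, let $x_*$ be GAS with class $\mathcal{KL}$ bound $\beta_0$. Given $0<\delta<R$, choose $T$ with $\beta_0(R,T)\leq\delta/2$. For large $\omega$, solutions starting within distance $R$ of $x_*$ stay within $\delta/2$ of the average solutions for a time $T$. Hence $\norm{x-x_*}\leq\beta_0(\norm{x(t_0)-x_*},0)+\delta$ on $[t_0,t_0+T]$. By induction, $\norm{x-x_*}\leq\delta$ at all times $t_0+jT$ with $j\geq1$, and $\norm{x-x_*}\leq\beta_0(\delta,0)+\delta$ for $t\geq t_0+T$. These bounds give the three properties.
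\end{proof}

\begin{lem}\label{lem:degree}
If $J\in\F_\kappa$ and $\det DG_J(0)<0$, then $G_{\tilde J}$ has at least two zeros for some $\tilde J\in\F_\kappa$.
\end{lem}

\begin{proof}
Let $\tilde J(\theta)=J(\theta)-G_J(0)^\top\theta$. By \eqref{eq:moments}, $G_{\tilde J}=G_J-G_J(0)$, so the origin is a nondegenerate zero of index $-1$. Taylor's theorem and \eqref{eq:moments} give $\norm{G_{\tilde J}-\nabla\tilde J}\leq\kappa\alpha B/2$. By strong convexity, $\theta^\top G_{\tilde J}(\theta)>0$ on large spheres. The Brouwer degree on a large ball is therefore $+1$, so there is another zero.
\end{proof}

\begin{lem}\label{lem:shear}
If the pair is conservative, then \eqref{eq:smoothing} holds for an integrable, possibly signed, function $\rho$ that vanishes outside the unit ball. Otherwise, there are a unit vector $e$ and $\phi\in C_c^\infty(e^\perp)$ with
\begin{equation}\label{eq:shear}
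e^\top\!\int\phi(Pu)\,d\mu(u)=-2 .
\end{equation}
\end{lem}

\begin{proof}
In the first case, the Poincar\'e lemma for distributions gives $\mu=-\nabla\rho$. Outside the unit ball $\rho$ is constant, by connectedness if $n\geq2$ and by $\int d\mu=0$ if $n=1$. Take this constant to be zero. A compactly supported distribution whose gradient is a finite measure is an integrable function, as follows from the Sobolev inequality applied to its mollifications. This proves \eqref{eq:smoothing}.

In the second case, let $\hat\mu(\xi)=\int\exp(\mathrm i\xi^\top u)\,d\mu(u)$. Then $\xi_j\hat\mu_i(\xi)\neq\xi_i\hat\mu_j(\xi)$ for some $\xi,i,j$. Hence $e^\top\hat\mu(\xi)\neq0$ for a real unit vector $e\perp\xi$. Take for $\phi$ a suitable multiple of $\cos(\xi^\top w)$ or $\sin(\xi^\top w)$, cut off smoothly outside the unit ball.
\end{proof}

We prove Theorem~\ref{thm:index} first, because Theorem~\ref{thm:char} uses it.

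\begin{proof}[of Theorem~\ref{thm:index}]
By mollification, $\norm{\int f\,d\mu}\leq\Lambda\operatorname{Lip}(f)$ for every Lipschitz $f$. Write $J=\frac14(\alpha+\beta)\norm{\theta}^2+\psi$. For a unit vector $e$, the function $\partial_e\psi$ is $\frac12(\beta-\alpha)$-Lipschitz and $\partial_eJ$ is $\beta$-Lipschitz. Equations \eqref{eq:moments} and \eqref{eq:jac} give
\begin{equation}\label{eq:monotone}
e^\top DG_J\,e\geq\lambda,\qquad \norm{DG_J}\leq\Lambda\beta .
\end{equation}
Thus $G_J$ is Lipschitz and strongly monotone. It has a unique zero $\theta_*$, which is globally exponentially stable for the average GESC.

For the average RMSpESC, put $y=G_J(\theta)$ and $z_i=y_i/\sqrt{v_i+\varepsilon}$, so that $\dot y=-k\,DG_J\,z$. In the manner of Krasovskii, we build a storage function from $y$:
\begin{equation}
U=\sum_{i=1}^n\bigg[\frac{y_i^2}{2\sqrt{v_i+\varepsilon}}+\int_0^{v_i}\frac{r\,dr}{4(r+\varepsilon)^{3/2}}\bigg].
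\end{equation}
Differentiating gives
\begin{equation}
\dot U=z^\top\dot y+\omega_v\sum_{i=1}^n\frac{(v_i-y_i^2)(\gf_i^2-v_i)}{4(v_i+\varepsilon)^{3/2}} .
\end{equation}
We use the identity
\begin{equation*}
(v_i-y_i^2)(\gf_i^2-v_i)=v_i(y_i-\gf_i)^2-(v_i-y_i\gf_i)^2
\end{equation*}
and the bound $v_i(v_i+\varepsilon)^{-3/2}\leq1/(2\sqrt\varepsilon)$. With $c=\omega_v/(8\sqrt\varepsilon)$, they yield
\begin{equation*}
\dot U\leq-k\lambda\norm z^2+c\norm{y-\gf}^2 .
\end{equation*}
Young's inequality gives
\begin{equation*}
\frac d{dt}\norm{y-\gf}^2\leq-\omega_g\norm{y-\gf}^2+\frac{\norm{\dot y}^2}{\omega_g}.
\end{equation*}
Hence $V=U+(c/\omega_g)\norm{y-\gf}^2$ satisfies
\begin{equation}
\dot V\leq-k\Big(\lambda-\frac{ck\Lambda^2\beta^2}{\omega_g^2}\Big)\norm z^2 ,
\end{equation}
and the bracket is positive by \eqref{eq:gain}.

The integral in $U$ diverges as $v_i\to\infty$, and $\norm y\geq\lambda\norm{\theta-\theta_*}$. So $V$ is proper and positive definite about $(\theta_*,0,0)$. On a compact invariant subset of $\{z=0\}$ we have $\theta=\theta_*$, and the filter equations force $\gf=0$ and then $v=0$. LaSalle's principle gives GAS, and Lemma~\ref{lem:avg} completes the proof.
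\end{proof}

\begin{proof}[of Theorem~\ref{thm:char}]
By Lemma~\ref{lem:avg}, each of (i) and (ii) implies (iii). Equation \eqref{eq:smoothing} shows that (v) implies (iv), and Theorem~\ref{thm:index} shows that (iv) implies (iii). Two implications remain.

\emph{(v) implies (i) and (ii).}
This direction follows \cite{williams} and the cascade argument of \cite{source}. Mollifying $J$ and passing to the limit in \eqref{eq:smoothing} shows that $J_a\in C^1$ and $G_J=\nabla J_a$. The function $J_a$ is strictly convex. Jensen's inequality gives $J_a(\theta)\geq J(\theta+a\bar u)$. Hence $J_a$ is radially unbounded and has a unique minimizer $\theta_a$, and $J_a(\theta_a)\leq J_a(\theta^*)$ gives \eqref{eq:bias}.

Along either average system, $J_a$ has a negative derivative unless $\theta=\theta_a$. So $\theta$ remains in its initial sublevel set. The filters satisfy
\begin{align*}
|\gf_i(t)|&\leq\max\{|\gf_i(0)|,\ \textstyle\sup_{t'}\norm{G_J(\theta(t'))}\},\\
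v_i(t)&\leq\max\{v_i(0),\ \textstyle\sup_{t'}\gf_i(t')^2\}.
\end{align*}
This gives boundedness and stability. LaSalle's principle gives $\theta\to\theta_a$, and then $\gf\to0$ and $v\to0$. Lemma~\ref{lem:avg} now gives $\omega$-stability.

\emph{(iii) implies (v).}
The idea is that a function which is convex in only one direction becomes convex when it is placed in a steep valley along that direction.

Fix a unit vector $e$. Let $f(s,w)$ be smooth, with $\partial_s^2f\geq0$ and $\partial_sf$ bounded. Suppose that $f$, $\nabla f$ and $\nabla^2f$ are bounded on every slab $|s|\leq R$. We claim that
\begin{equation}\label{eq:key}
e^\top\!\int\partial_sf\,d\mu\geq0 .
\end{equation}
If not, scale $f$ so that the left side equals $-2$. Take $\zeta\in C_c^\infty(\R)$ with $\zeta\geq0$ and $\zeta=1$ on $[-1,1]$. For $R\geq2$, set
\begin{equation}
J=\tfrac12s^2+\zeta(s/R)f(s,w)+\tfrac12M\norm w^2 .
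\end{equation}
Since $|\partial_sf|\leq C$ and $|f|\leq C(1+|s|)$, we have $\partial_s^2J\geq1-O(1/R)$. Fix $R$ so that $\partial_s^2J\geq1/2$. The middle term of $J$ has bounded Hessian. By the Schur complement criterion, for each large $M$ the cost $J$ belongs to some $\F_\kappa$.

By \eqref{eq:jac}, $DG_J(0)=MP+H$, where $H$ does not depend on $M$ and $e^\top He=1-2=-1$. Thus
\begin{equation*}
M^{1-n}\det DG_J(0)\to-1\qquad\text{as }M\to\infty .
\end{equation*}
Lemma~\ref{lem:degree} then contradicts (iii), which proves \eqref{eq:key}.

Applying \eqref{eq:key} to $f=s\,\phi(w)$ excludes \eqref{eq:shear}. By Lemma~\ref{lem:shear}, the pair is conservative and \eqref{eq:smoothing} holds with a signed $\rho$. Next take $\psi\in C_c^\infty(\R^n)$ with $\psi\geq0$, and apply \eqref{eq:key} to
\begin{equation*}
f(s,w)=\int_{-\infty}^s(s-s')\,\psi(s',w)\,ds' .
\end{equation*}
By \eqref{eq:smoothing}, the result is $\int\psi\rho\,du\geq0$. Hence $\rho\geq0$. Finally, \eqref{eq:smoothing} with a linear $f$ gives $\int\rho\,du=1$.
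\end{proof}

\begin{proof}[of Corollary~\ref{cor:designs}]
(a) Let $q_i(\tau)=\sin(\omega_i'\tau)$. Let $\nu$ be the occupation measure of $q$, with Fourier transform $\hat\nu(\eta)=\mean{\exp(\mathrm i\eta^\top q)}$. For $\eta_i=r_i\xi_i$ we have $\hat\mu_j(\xi)=2\,\partial_j\hat\nu(\eta)/(\mathrm ir_j)$. If the pair is conservative, then $\eta_i\partial_j\hat\nu=\eta_j\partial_i\hat\nu$ for all $i,j$, so $\nu$ is rotation invariant.

Since $\nu$ is carried by $[-1,1]^n$, it is then carried by the unit ball. But $\mean{\norm q^2}=n/2$. This forces $n=2$ and $\mean{\,|1-\norm q^2|\,}=0$. A nonnegative almost periodic function with zero mean vanishes identically, which contradicts $q(0)=0$.

(b) Fix any $e$. The compact set $P\Sp$ lies in a Lipschitz image of a $d$-dimensional torus, so it is a null set in $e^\perp$. Choose smooth $\phi_j:e^\perp\to[0,1]$ that equal $1$ on $P\Sp$ and tend to zero almost everywhere. If the pair were conservative, \eqref{eq:moments} and Lemma~\ref{lem:shear} with $f=s\,\phi_j(w)$ would give $1=\int\phi_j(Pu)\rho(u)\,du\to0$.

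(c) Take the hyperspherical coordinate map
\begin{equation*}
X(\varphi)=(\cos\varphi_1,\ \sin\varphi_1\cos\varphi_2,\ \dots,\ \sin\varphi_1\cdots\sin\varphi_{n-1}).
\end{equation*}
Let $W(\varphi)$ be its area element $\prod_{i=1}^{n-2}|\sin\varphi_i|^{n-1-i}$, normalized to have mean one on the torus. Put $p=X$ and $m=nWX$, evaluated at $\varphi_i=\omega_i'\tau$ with rationally independent rates. The Kronecker--Weyl theorem gives $d\mu=nu\,d\sigma(u)$ and $B=n$. By the divergence theorem, \eqref{eq:smoothing} holds with the uniform density on the ball, as in \cite{flaxman}.

(d) For $J=\theta_1^3$, exactness at the origin and \eqref{eq:smoothing} would give $\int u_1^2\rho\,du=0$. This is impossible for a probability density.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fail}]
Take $e$ and $\phi$ from \eqref{eq:shear}.

(a) Let $b=\frac12\int\norm{Pu}^2d\mu(u)$. Replacing $(e,\phi)$ by $(-e,-\phi)$ if necessary, assume that $e^\top b\leq0$. Set
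\begin{equation}
J_0=\frac{\sqrt{1+s^2}}{2B}+\phi(w)+\frac M2\norm{w-Pb}^2 .
\end{equation}
By \eqref{eq:moments},
\begin{equation*}
G_{J_0}=Mw+M(e^\top b)\,e+q(s,w),
\end{equation*}
where $q$ comes from the first two terms of $J_0$. The first of these terms contributes a vector of norm at most $1/2$. By \eqref{eq:shear}, there are $K,\delta>0$, independent of $M$, such that $\norm q\leq K$ everywhere and $e^\top q\leq-1$ for $\norm w\leq\delta$.

Fix $M>\sup\norm{\nabla^2\phi}$ with $M\delta\geq K+1$. Then $J_0$ satisfies Assumption~\ref{as:cost} and has bounded Hessian. Choose $R>\delta$ so that the tube $\norm w\leq R$ contains its minimizer. On this tube, $\norm{G_{J_0}}$ is bounded by some $K_1$.

Let $J=cJ_0$ with $c>0$ and $c^2K_1^3\leq\varepsilon$. Start the average RMSpESC at $(\theta^*,0,0)$. While it remains in the tube, $|\gf_i|\leq cK_1$ and $v_i\leq c^2K_1^2$. Therefore
\begin{equation*}
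\dot\theta=-k'(G_{J_0}+\Delta),\qquad\norm\Delta\leq\frac{c^2K_1^3}{2\varepsilon}\leq\frac12,
\end{equation*}
with $k'=kc/\sqrt\varepsilon$. The average GESC has the same form with $k'=kc$ and $\Delta=0$.

For $\delta\leq\norm w\leq R$ we get $\frac d{dt}\norm w\leq-k'/2$. The solution therefore stays in the tube, enters the set $\norm w\leq\delta$ in finite time, and remains there. In that set $\dot s\geq k'/2$. Hence $J(\theta(t))\to\infty$, and Lemma~\ref{lem:avg} excludes practical boundedness.

(b) For $\eta>0$ and $w\in e^\perp$, define
\begin{equation}
\Gamma(\eta,w)=\eta e+Mw+\eta^2\!\int\phi\Big(\frac{w+Pu}\eta\Big)d\mu(u).
\end{equation}
The ratio $e^\top\Gamma(\eta,0)/\eta$ equals $-1$ at $\eta=1$. It tends to $1$ as $\eta\to0$ because $\phi$ is bounded. It also tends to $1$ as $\eta\to\infty$, by Taylor's theorem and \eqref{eq:moments}.

Note that $e^\top\Gamma$ does not depend on $M$. Choose $0<\eta_-<1<\eta_+$ and $\delta>0$ so that, for $\norm w\leq\delta$, it is positive at $\eta_\pm$ and negative at $1$. Then choose $M\geq1+\sup\norm{\nabla^2\phi}$ so that $w^\top\Gamma>0$ for $\norm w=\delta$ and $\eta\in[\eta_-,\eta_+]$.

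For large $R$, let $\Pi=(s^2/R)\,\phi(Rw/s)$ for $s>0$ and $\Pi=0$ for $s\leq0$. Set
\begin{equation}
F=\tfrac12s^2+\Pi+\tfrac12MR\norm w^2,\qquad J=F^2 .
\end{equation}
The function $F$ is homogeneous of degree two and smooth away from the origin. With $\phi$ and its derivatives evaluated at $z=Rw/s$,
\begin{gather*}
\Pi_{ss}=(2\phi-2z^\top\nabla\phi+z^\top\nabla^2\phi\,z)/R,\\
\Pi_{sw}=\nabla\phi-\nabla^2\phi\,z,\qquad\Pi_{ww}=R\,\nabla^2\phi .
\end{gather*}
As $\phi$ has compact support, $F_{ss}=1+O(1/R)$, $F_{sw}=O(1)$ and $F_{ww}\succeq RI$. For large $R$, the $C^1$ function $F$ is therefore strongly convex with minimum $F(0)=0$. Thus $J$ is strictly convex, homogeneous of degree four, and $C^3$.

Uniformly for $\eta\in[\eta_-,\eta_+]$, $\norm w\leq\delta$ and $\norm u\leq1$,
\begin{multline*}
F(\eta Re+w+u)=\tfrac12\eta^2R^2+R\Big[\eta\,e^\top u+\eta^2\phi\Big(\frac{w+Pu}{\eta}\Big)\\
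+\tfrac12M\norm{w+Pu}^2\Big]+O(1).
\end{multline*}
Square this expansion and integrate it against $\mu$. Using \eqref{eq:moments} and $\int\norm{Pu}^2d\mu=0$, we obtain
\begin{equation*}
G_J(\eta Re+w)=\eta^2R^3\big[\Gamma(\eta,w)+O(1/R)\big].
\end{equation*}
For large $R$, $G_J$ inherits the strict sign conditions of $\Gamma$. It has degree $-1$ on the cylinder $\eta\in(\eta_-,1)$, $\norm w<\delta$, and degree $+1$ on the cylinder with $\eta\in(1,\eta_+)$. Hence it has at least two zeros.

By homogeneity, the zeros at amplitude $a$ are $a$ times the zeros at amplitude $1$. Lemma~\ref{lem:avg} excludes $\omega$-stability for every $a$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:size}]
\emph{Proof of \eqref{eq:lower1}.}
A sparse dither is nearly a graph over a suitable hyperplane. We use this graph to reverse the estimated curvature in the normal direction.

Let $\delta=1/(8B)$. If \eqref{eq:lower1} fails, then
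\begin{equation}\label{eq:sparse}
N(h)\,(6h/\delta)^{n-1}\leq\delta/2 ,
\end{equation}
and in particular $h<\delta/6$. For a unit vector $e$, call $u\in\Sp$ \emph{bad} if some $u'\in\Sp$ satisfies $\norm{u-u'}\geq\delta$ and $\norm{P(u-u')}\leq2h$. In that case, the center $c$ of a covering ball containing $u'$ satisfies $\norm{u-c}\geq\delta/2$ and $\norm{P(u-c)}\leq3h$.

Choose $e$ at random according to $\sigma$. For a fixed unit vector $d$ and $t\leq1$, the probability that $\norm{Pd}\leq t$ is
\begin{equation*}
\frac{\int_0^tx^{n-2}(1-x^2)^{-1/2}dx}{\int_0^1x^{n-2}(1-x^2)^{-1/2}dx}\leq t^{n-1}.
\end{equation*}
By \eqref{eq:sparse}, each $u$ is bad with probability at most $\delta/2$. By Fubini's theorem, we can fix $e$ so that the bad set has $|\mu|$-measure at most $\delta B/2$.

For $w\in e^\perp$, let $\phi_0(w)$ be the maximum of $e^\top u'$ over all $u'\in\Sp$ with $\norm{Pu'-w}\leq h$. Put $\phi_0(w)=-1$ if there is no such point. Let $\phi$ be the convolution of $\phi_0$ with a standard mollifier of radius $h$. Then
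\begin{equation*}
|\phi|\leq1,\qquad\norm{\nabla\phi}\leq C/h,\qquad\norm{\nabla^2\phi}\leq C/h^2 ,
\end{equation*}
where $C$ denotes constants that depend only on $n$.

If $u\in\Sp$ is not bad and $\norm{w-Pu}\leq h$, then $|\phi_0(w)-e^\top u|\leq\delta$. Hence $|\phi(Pu)-e^\top u|\leq\delta$. At bad points this difference is at most $2$. Therefore the vector $\Delta=\int(e^\top u-\phi(Pu))\,d\mu$ satisfies
\begin{equation}
\norm\Delta\leq2\delta B=1/4 .
\end{equation}

Fix $\chi\in C_c^\infty(\R)$ with $\chi(s)=s$ for $|s|\leq2$ and $|\chi''|\leq1/4$. With $M=K/h^2$, set
\begin{equation}
J=\tfrac12s^2-2\chi(s)\phi(w)+\tfrac12M\norm w^2 .
\end{equation}
Then $J_{ss}\in[\frac12,\frac32]$, $\norm{J_{sw}}\leq C/h$ and $\norm{J_{ww}-MI}\leq C/h^2$. For a large $K$ depending only on $n$, it follows that $\frac14I\preceq\nabla^2J\preceq2MI$. With $C_n=\sqrt{8K}$, this says that $J\in\F_\kappa$.

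By \eqref{eq:jac},
\begin{equation*}
DG_J(0)=(-e+2\Delta)e^\top+MP+E ,
\end{equation*}
where $E=-2\int(e^\top u)\,d\mu(u)\,\nabla\phi(Pu)^\top$ satisfies $Ee=0$ and $\norm E\leq CB/h$. Multiply on the right by $ee^\top+P/M$, which has positive determinant. The result is
\begin{equation*}
(I-2ee^\top)+2\Delta e^\top+E/M .
\end{equation*}
Since $Bh<1/48$, we have $\norm E/M<1/2$ for large $K$. This matrix is thus at distance less than $1$ from a reflection, so its determinant is negative. Lemma~\ref{lem:degree} contradicts the hypothesis.

\emph{Proof of \eqref{eq:lower2}.}
Let $\gamma=(\kappa-1)/(\kappa+1)$. Suppose that $\Sp$ is covered by $N\leq\exp(n\gamma^2/16)$ balls of radius $1/(4B)$ with centers $c_i$. For a fixed unit vector $d$ and a random $e$, the probability that $|e^\top d|>\gamma/2$ is at most $2\exp(-n\gamma^2/8)$ \cite[Lem.~2.2]{ball}. A union bound over pairs, as in \cite{jl}, gives an $e$ with
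\begin{equation}\label{eq:chords}
|e^\top(c_i-c_j)|\leq\tfrac\gamma2\norm{c_i-c_j}\qquad\forall i,j .
\end{equation}

We use the interpolation theorem of \cite[Th.~4]{taylor}. It states that there is a convex $f$ with $L$-Lipschitz gradient, $f(c_i)=f_i$ and $\nabla f(c_i)=g_i$, if and only if
\begin{equation*}
f_i-f_j-g_j^\top(c_i-c_j)\geq\frac{\norm{g_i-g_j}^2}{2L}\qquad\forall i,j .
\end{equation*}
Take $L=2\gamma$, and take the data from the indefinite quadratic $\frac12u^\top Au$ with $A=\gamma I-2ee^\top$. For $d=c_i-c_j$, the condition becomes
\begin{equation*}
2\gamma\,d^\top Ad-\norm{Ad}^2=\gamma^2\norm d^2-4(e^\top d)^2\geq0 ,
\end{equation*}
which is \eqref{eq:chords}.

Let $J_0=f+\frac12(1-\gamma)\norm u^2$ and $Q=I-2ee^\top$. The map $\nabla J_0(u)-Qu$ is $3$-Lipschitz and vanishes at every $c_i$. Its norm on $\Sp$ is therefore at most $3/(4B)$. Any mollification $J$ of $J_0$ satisfies $(1-\gamma)I\preceq\nabla^2J\preceq(1+\gamma)I$, so $J\in\F_\kappa$. If the mollification radius is small, \eqref{eq:jac} gives $\norm{DG_J(0)-Q}<1$. Again the determinant is negative, and Lemma~\ref{lem:degree} gives a contradiction.

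\emph{Construction for \eqref{eq:upper}.}
Let $h=(n\kappa)^{-1/2}$, and let $c_1,\dots,c_N$ be a maximal $h$-separated subset of the unit sphere. The open balls of radius $h/2$ about these points are disjoint and lie in the shell with radii $1\pm h/2$. Comparing volumes gives $N\leq2n(3/h)^{n-1}$.

Let $T(u)$ be the nearest $c_j$ to $u$, with ties broken by index. Then $\norm{T(u)-u}\leq h$ on the sphere. Put $A=n\int u\,T(u)^\top d\sigma$. Since $n\int uu^\top d\sigma=I$, the Cauchy--Schwarz inequality gives $\norm{A-I}\leq\sqrt n\,h\leq1/2$. Define $\mu=\sum_j\mu_j\delta_{c_j}$ by
\begin{equation}
\int f\,d\mu=nA^{-1}\!\int u\,f(T(u))\,d\sigma(u).
\end{equation}
It satisfies \eqref{eq:moments} and $\sum_j\norm{\mu_j}\leq2n$.

Join two centers when their distance is at most $2h$. This graph is connected because the sphere is connected. A closed tour along a spanning tree has length at most $4hN$, which gives \eqref{eq:upper}. Let $p$ follow this tour periodically and pause once at each $c_j$. During the pause at $c_j$, let $m$ be $\mu_j$ times a smooth nonnegative bump whose average over a full period is one. Let $m=0$ at all other times. This pair has measure $\mu$ and gain $B\leq2n$.

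It remains to show that rounding by $h$ changes $\Lambda$ only at order $h^2$. Fix a unit vector $e$. Put $b=A^{-\top}e$ and $\hat b=b/\norm b$, and note that $\norm b\leq2$. On the hemisphere $b^\top u>0$, define $s=2\hat b^\top u$, the positive measure $d\pi=n(b^\top u)\,d\sigma$, and
\begin{equation*}
D(u)=T(u)-T(u-s\hat b)=s\hat b+\xi(u),\qquad\norm\xi\leq2h .
\end{equation*}
Pairing each $u$ with its reflection $u-s\hat b$ gives
\begin{equation}\label{eq:transport}
e^\top\!\int f\,d\mu=\int\big[f(T(u))-f(T(u-s\hat b))\big]d\pi .
\end{equation}
Linear $f$ in \eqref{eq:transport} show that $\int D\,d\pi=e$. Also,
\begin{equation*}
\norm D\leq\frac{\norm D^2+s^2}{2s}=\hat b^\top D+\frac{\norm\xi^2}{2s}.
\end{equation*}
For $\norm{\nabla f}\leq1$, the right side of \eqref{eq:transport} is therefore at most
\begin{equation*}
\hat b^\top e+\int\frac{2h^2}s\,d\pi=\hat b^\top e+\frac{n\norm b\,h^2}2\leq1+nh^2 .
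\end{equation*}
Thus $\Lambda\leq1+1/\kappa$. With $\beta=\kappa\alpha$, \eqref{eq:lambda} gives $\lambda\geq\alpha/2$.
\end{proof}

\section{Examples}

The following examples are computed exactly.

\subsection{Well-Conditioned Example}

Consider the classical pair with rationally independent rates. Time averages are then expectations over independent uniform phases $\varphi_i$. Integration by parts gives
\begin{equation*}
\int f\,d\mu_i=\mathbb E\big[2\cos^2\!\varphi_i\ \partial_if(p)\big].
\end{equation*}
For a unit vector $e$ and $\norm{\nabla f}\leq1$, it follows that
\begin{equation*}
e^\top\!\int f\,d\mu\leq\Big(\mathbb E\sum_i4e_i^2\cos^4\!\varphi_i\Big)^{1/2}=\sqrt{3/2}.
\end{equation*}
Thus $\Lambda\leq\sqrt{3/2}$. Theorem~\ref{thm:index} covers every condition number below $5+2\sqrt6\approx9.9$, in every dimension and at every amplitude.

Now take equal relative amplitudes $r$ and distinct integer rates no larger than $\Omega$. The Cauchy--Schwarz inequality gives $B\leq(2/r)\sqrt{n/2}$ and $\ell\leq2\pi r\Omega\sqrt{n/2}$. By \eqref{eq:lower2}, $\omega$-stability on $\F_\kappa$ requires
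\begin{equation}
\frac{\kappa-1}{\kappa+1}\leq4\sqrt{\frac{\ln(1+8\pi n\Omega)}n}.
\end{equation}
If $\Omega$ grows polynomially with $n$, the largest safe condition number tends to $1$. In high dimension, the choice between commensurate and incommensurate rates therefore changes which costs can be stabilized.

\subsection{Strictly Convex Example}

The counterexample in \cite{convex,source} uses resonant rates and very unequal amplitudes. Neither is needed. Let $n=3$ and $r_1=r_2=r_3=r$. Take any rates with no integer relation $\sum_ij_i\omega_i'=0$ such that $0<\sum_i|j_i|\leq4$. Rationally independent rates qualify. Consider
\begin{equation}\label{eq:quartic}
J=(\theta_1+\theta_2)^4+(\theta_2+\theta_3)^4+(\theta_1+3\theta_2+\theta_3)^4 .
\end{equation}
The three linear forms are independent, so $J$ is strictly convex. Taylor expansion gives
\begin{equation*}
(G_J)_i=\partial_iJ+a^2r^2\Big(\tfrac18\partial_i^3J+\tfrac14\sum_{j\neq i}\partial_i\partial_j^2J\Big).
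\end{equation*}
Hence $G_J(0)=0$ and
\begin{equation}
DG_J(0)=9a^2r^2\begin{bmatrix}8&22&7\\14&41&14\\7&22&8\end{bmatrix}.
\end{equation}
The integer matrix has determinant $-1$. The field $G_J$ is odd and points outward on large spheres. By the degree argument of Lemma~\ref{lem:degree}, it has at least three zeros. Neither ESC is $\omega$-stable on \eqref{eq:quartic} for any $a>0$.

In contrast, Corollary~\ref{cor:designs}(c) gives the two-frequency pair
\begin{equation}
p(\tau)=\begin{bmatrix}\cos\tau\\ \sin\tau\cos\sqrt2\tau\\ \sin\tau\sin\sqrt2\tau\end{bmatrix},\quad m(\tau)=\frac{3\pi}2|\sin\tau|\,p(\tau).
\end{equation}
With this pair, both ESCs are $\omega$-stable for all amplitudes and gains on every cost in $\R^3$ that satisfies Assumption~\ref{as:cost}. For \eqref{eq:quartic}, symmetry gives $\theta_a=\theta^*$.

\section{Conclusions}

For the GESC and the RMSpESC on strictly convex costs, the dither amplitude can be removed from the small parameters exactly when the signal pair is smoothing. This excludes the classical multivariable sinusoids, and all periodic Lipschitz dithers in three or more dimensions. A spherical dither with $n-1$ frequencies succeeds with the fewest frequencies and the smallest demodulation gain. Periodic dithers remain usable on costs of bounded condition number, at a length of order $\kappa^{(n-2)/2}$.

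The negative results are worst-case statements about additive dithers with linear demodulation. The required dither rate still depends on the cost and the initial set. We have not matched the dimension-dependent constants in Theorem~\ref{thm:size}, nor decided whether the gain condition \eqref{eq:gain} can be removed.

\appendices
\section{Practical Stability Definitions}

Let $x(t)$ solve $\dot x=f(\omega t,x)$, and let $x_*$ be a point of the state space. Given $c_1,c_2>0$ and $T\geq0$, say that $\mathcal P(c_1,c_2,T)$ holds if there is $\omega^*$ with the following property. For all $\omega>\omega^*$ and all $t_0$, every solution with $\norm{x(t_0)-x_*}\leq c_1$ exists for all $t\geq t_0$ and satisfies
\begin{equation}
\norm{x(t)-x_*}\leq c_2\qquad\forall\,t\geq t_0+T .
\end{equation}

\begin{defn}[sGPUAS]
With respect to $\omega^{-1}$, the system is
\begin{itemize}
\item \emph{practically stable} at $x_*$ if for every $c_2$ there is $c_1$ with $\mathcal P(c_1,c_2,0)$;
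\item \emph{practically bounded} if for every $c_1$ there is $c_2$ with $\mathcal P(c_1,c_2,0)$;
\item \emph{semiglobally practically uniformly attractive} to $x_*$ if for all $c_1,c_2$ there is $T$ with $\mathcal P(c_1,c_2,T)$.
\end{itemize}
It is sGPUAS to $x_*$ if all three properties hold.
\end{defn}

\end{document}
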